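# Finite convergence of non-commutative optimization hierarchies under first-order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In commutative polynomial optimization, adding the Karush–Kuhn–Tucker (KKT) equations makes the moment hierarchy collapse at a finite level. Araújo, Klep, Garner, Vértesi and Navascués introduced first-order conditions for non-commutative problems and suggested that the collapse might carry over. We show that with their conditions it does not, even for a problem on $6\times6$ matrices that satisfies their constraint qualification. We then identify two missing families of first-order conditions and prove collapse for each. Both enter the hierarchy as linear equations. The first family gives finite convergence for every Archimedean problem with polynomial Lagrange multipliers of finite rank. This covers all equality-constrained problems with linearly independent gradients, with no assumption on the dimension, and all Bell inequalities whose quantum value is attained in finite dimension. The second family needs no new variables. For regular algebras that are finite over their center, it gives collapse at a level that depends on the objective only through its degree. In particular, for every $N$, a single level of the strengthened NPA hierarchy returns the exact quantum value of all $N$-party Bell inequalities with two binary measurements per party. No level of the plain hierarchy does so, even for $N=2$.

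## 1. Introduction

Many questions in quantum theory ask for the lowest average of a polynomial of operators that obey polynomial constraints. Such non-commutative polynomial optimization (NPO) problems are bounded from below by a hierarchy of semidefinite programs (SDPs) [2–4], which for Bell inequalities is the Navascués–Pironio–Acín (NPA) hierarchy. A hierarchy *collapses* if one of its levels is exact.

Collapse is known for special constraints, such as convex ones [5], but it can fail [6]. Even for two parties with two binary measurements each, no NPA level is exact for all Bell inequalities [7, 8]. For commuting variables there is a general remedy. Building on [9, 10], Nie [11] proved that, for nonsingular constraints, the hierarchy collapses once the first-order optimality equations are added.

Araújo, Klep, Garner, Vértesi and Navascués [1] set out to transport this method to NPO. They introduced state optimality and non-commutative KKT (ncKKT) conditions, and observed that these accelerate convergence. They suggested that Nie's theorem might extend to their conditions, which they believed to be exhaustive at first order. Chaturvedi [7] likewise left open whether optimality conditions can close the gap in the smallest Bell scenario.

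We settle the collapse question with three results.

**(a) The conditions of [1] are not enough.** They can leave a gap at every level, although the constraints have linearly independent gradients (Theorem 5.1).

**(b) Nie's theorem holds once the KKT equations are read as operator equations.** If a solution has polynomial multipliers of finite rank, the resulting hierarchy collapses and the optimal value is algebraic over the data (Theorem 3.2). For equality constraints, the constraint qualification of [1] guarantees such multipliers, even when the solution is infinite dimensional (Theorem 3.3).

**(c) In bounded dimension, the collapse can be uniform.** For regular constraints it suffices to impose the ncKKT conditions for the powers of the objective as well. One level is then exact for all objectives of a given degree (Theorem 3.6). This applies to two binary measurements per party, for any number of parties (Corollary 6.1).

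The objective need not be generic, and the minimizers may be degenerate or infinite in number.

**Guide to the paper.** Section 2 fixes notation and recalls the conditions of [1]. Section 3 introduces the new conditions and states the collapse theorems, which are proved in Section 4. Section 5 contains the counterexample. Section 6 treats Bell inequalities and explains why some hypothesis on the constraints is unavoidable.

Several of our tools come from earlier work. Treating moments as commuting variables is the idea of scalar extension and of state polynomials [12, 13]. States with values in real closed fields appear in [14]. Our finiteness lemmas combine the usual algebraic proof of Sard's theorem with the Hellmann–Feynman identity. Their closest precedent is the collapse theorem of Huang, Nie, Wang and Xie [15] for matrix inequalities in commuting variables. One step of the counterexample adapts an example of Scheiderer [9, Example 3.4].

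## 2. Background on polynomial optimization

### 2.1 The classical mechanism

A commutative polynomial $f$ takes finitely many values on the complex solutions of its KKT equations. By the Nullstellensatz, these equations imply $P(f)=0$ for some nonzero univariate polynomial $P$. This single relation turns asymptotic convergence into finite convergence. We will look for non-commutative conditions that imply a relation of the same kind.

### 2.2 Non-commutative polynomial optimization

Let $x=(x_1,\dots,x_n)$ be Hermitian non-commuting variables, and let $f,g_i,h_j\in\mathbb C\langle x\rangle$ be finitely many Hermitian polynomials. We consider the problem

$$p^\star=\inf\{\psi(f(X)) : g_i(X)\ge0,\ h_j(X)=0\ \ \forall i,j\}.\tag{2.1}$$

Here $X$ is a tuple of bounded Hermitian operators on some Hilbert space $\mathcal H$, and $\psi$ is a state. We always assume that the problem is feasible.

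Let $M(\mathbf g)$ be the convex cone generated by the polynomials $a^*a$ and $a^*g_ia$. Let $I(\mathbf h)$ be the ideal generated by the $h_j$, and put $A=\mathbb C\langle x\rangle/I(\mathbf h)$. A subscript $2k$ restricts all terms to degree at most $2k$. Level $k$ of the *plain* hierarchy minimizes $\sigma(f)$ over the Hermitian functionals $\sigma$ on $\mathbb C\langle x\rangle_{2k}$ with

$$\sigma(1)=1,\qquad \sigma(M(\mathbf g)_{2k})\ge0,\qquad\sigma(I(\mathbf h)_{2k})=0.\tag{2.2}$$

The problem is *Archimedean* if $K-\sum_rx_r^2\in M(\mathbf g)+I(\mathbf h)$ for some $K$. In that case [3, 4],

$$f-\theta\in M(\mathbf g)+I(\mathbf h)\qquad\text{for all }\theta<p^\star.\tag{2.3}$$

An Archimedean problem has a *pure* solution, obtained from an extreme optimal state. This means that $X$ is irreducible and that $\psi$ is given by a unit vector with $f(X)|\psi\rangle=p^\star|\psi\rangle$.

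### 2.3 The known optimality conditions

The gradient of a polynomial $q$ in the direction $p$ is $\nabla q(p)=\frac d{ds}q(x+sp)|_{s=0}$. A tuple of polynomials $p$ is *tangent* if $\nabla h_j(p)\in I(\mathbf h)$ for all $j$. Tangent tuples describe the derivations $\delta$ of $A$, through $\delta(q)=\nabla q(p)$.

**Lemma 2.1** ([1, Lemma 4.3]). *Let $p$ be Hermitian and tangent, and let $X$ satisfy the equality constraints. Then there is an analytic curve $X(s)$ of Hermitian tuples that satisfies the equality constraints, with $X(0)=X$ and $X'(0)=p(X)$.*

The Hermitian and anti-Hermitian parts of a tangent tuple are tangent. So, when there are no inequality constraints, the functional $\sigma(a)=\psi(a(X))$ of any solution satisfies

$$\sigma(\delta(f))=0\quad\text{for every derivation }\delta\text{ of }A.\tag{2.4}$$

For such problems the conditions of [1] are the following. *State optimality* requires that

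$$\sigma([f,a])=0,\qquad\sigma\big(a^*fa-\tfrac12\{f,a^*a\}\big)\ge0\qquad\forall a.\tag{2.5}$$

*Weak ncKKT* requires Hermitian functionals $\lambda_j$ that vanish on $I(\mathbf h)$ and satisfy

$$\sigma(\nabla f(p))=\sum_j\lambda_j(\nabla h_j(p))\qquad\forall p.\tag{2.6}$$

*Normed ncKKT*, the strongest variant that [1] enforces for general problems, also requires each $\lambda_j$ to be a difference of two positive functionals on $A$. At level $k$, everything is truncated to degree $2k$.

Call a map $A\to A^n$ *elementary* if each of its components has the form $a\mapsto\sum_l\alpha_la\beta_l$.

**Definition 2.2** ([1, Definitions 4.8 and 4.14]). The $h_j$ have *linearly independent gradients* if there are $*$-preserving elementary maps $E_j$ such that, on $A^n$,

$$\nabla h_j\circ E_j\circ\nabla h_j=\nabla h_j,\qquad \nabla h_i\circ E_j\circ\nabla h_j=0\quad(i\ne j).\tag{2.7}$$

The problem satisfies the *non-commutative Mangasarian–Fromovitz constraint qualification* (ncMFCQ) if, in addition, there are a Hermitian tangent tuple $\bar p$, polynomials $s_i$ and $\eta>0$ with

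$$\nabla g_i(\bar p)+s_ig_i+g_is_i^*-\eta\in M(\mathbf g)+I(\mathbf h)\qquad\forall i.$$

In the notation of [1], $P_j=E_j\circ\nabla h_j$. By (2.7), the tuple

$$P_0(p)=p-\sum_jE_j(\nabla h_j(p))$$

is tangent for every $p$.

## 3. Further first-order optimality conditions

Condition (2.6) is linear in $\sigma$. A mixture of non-critical states can therefore satisfy it, because their gradients may cancel. Each of the two families below rules out enough of these cancellations.

### 3.1 Finite-rank ncKKT conditions

For a word $w$, define

$$D_rw(\Lambda)=\sum_{w=w'x_rw''}w''\Lambda w',$$

and extend linearly in $w$. When polynomials are evaluated at a tuple $X$ and $\Lambda$ has finite rank, every tuple of operators $T$ satisfies

$$\operatorname{tr}\big(\Lambda\,\nabla q(T)\big)=\sum_r\operatorname{tr}\big(D_rq(\Lambda)\,T_r\big).\tag{3.1}$$

Let $(q_j)_j$ be the list of all the constraint polynomials, inequalities and equalities alike.

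**Definition 3.1.** Problem (2.1) satisfies *finite-rank ncKKT of order $\ell$* if it has a solution $X$, $\rho=|\psi\rangle\langle\psi|$, and there are multipliers

$$\Lambda_j=\sum_{|u|,|v|\le\ell}c^j_{uv}\,u\rho v\qquad(u,v\text{ words},\ c^j_{uv}\in\mathbb C)$$

such that, at $X$ and with $t=\psi(f(X))$,

$$(f-t)\rho=\rho(f-t)=0,\qquad q_j\Lambda_j=\Lambda_jq_j=0,\qquad D_rf(\rho)=\sum_jD_rq_j(\Lambda_j).\tag{3.2}$$

To enforce (3.2), take a commuting variable $y(w)$ of degree $|w|$ for each nonempty word $w$. Set $y(1)=1$, extend $y$ linearly, and put $t=y(f)$. Regard the $c^j_{uv}$ as commuting variables of degree one.

Each equation in (3.2) has the form $\sum_l\alpha_l\rho\beta_l=0$. Its matrix elements give the polynomial equations

$$\sum_ly(a\alpha_l)\,y(\beta_lb)=0\qquad\text{for all words }a,b.\tag{3.3}$$

Let $\mathcal K_\ell\subset\mathbb C[y,c]$ be the ideal generated by their left-hand sides.

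At level $k$ we optimize over linear functionals $L$ on $\mathbb C[y,c]_{2k}$ with two properties:

- $\sigma=L\circ y$ is a Hermitian functional satisfying (2.2).
- $L$ vanishes on every multiple, of degree at most $2k$, of a generator (3.3) with $|a|,|b|\le k$.

Let $p^k_\ell$ be the infimum of $\sigma(f)$. This SDP has the same semidefinite blocks as the plain one.

**Theorem 3.2.** *Let Problem (2.1) be Archimedean and satisfy finite-rank ncKKT of order $\ell$. Then $p^k_\ell=p^\star$ for all sufficiently large $k$. Moreover, $p^\star$ is algebraic over the field $\mathbb F$ generated by the coefficients of $f$ and of the constraints.*

The next theorem gives sufficient criteria, with explicit orders.

**Theorem 3.3.** *An Archimedean problem satisfies finite-rank ncKKT in each of the following cases.*

1. *There are no inequality constraints, and the $h_j$ have linearly independent gradients. One can take $\ell=\deg f+e$, where $e$ bounds the degrees of the coefficients of the maps $E_j$.*
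2. *The problem satisfies ncMFCQ and has a solution of finite dimension $d$. One can take $\ell=d-1$.*

Case 1 includes free dichotomic observables [1, Example 4.12]. It also includes commuting variables under equations whose Jacobian has full rank at every complex solution, which is Nie's hypothesis.

### 3.2 Spectral ncKKT conditions

In this subsection there are no inequality constraints.

**Definition 3.4.** A functional $\sigma$ satisfies *spectral ncKKT* if

$$\sigma(\delta(f^m))=0\quad\text{for all derivations }\delta\text{ of }A\text{ and all }m\ge1.\tag{3.4}$$

Equivalently, $\sigma$ satisfies weak ncKKT for each of the objectives $f,f^2,f^3,\dots$

Every solution satisfies (3.4). Indeed, it is a ground state of $f(X)$, so $\sigma(fa)=\sigma(af)=p^\star\sigma(a)$ for all $a$. Hence

$$\sigma(\delta(f^m))=m(p^\star)^{m-1}\sigma(\delta(f)),$$

which vanishes by (2.4).

Level $k$ of the *spectral hierarchy* adds to (2.2) the equations $\sigma(\nabla(f^m)(p))=0$. They are imposed whenever $\deg p+m\deg f\le2k$ and $\nabla h_j(p)\in I(\mathbf h)_{2k}$ for all $j$.

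**Definition 3.5.** The constraints are *regular* if $A$ has a finitely generated, unital, central $*$-subalgebra $Z$ with the following properties.

- **(R1)** $A$ is a finitely generated $Z$-module.
- **(R2)** Let $\mathbb K\supset\mathbb C$ be a field, $\varphi:Z\to\mathbb K$ a homomorphism of $\mathbb C$-algebras, and $\partial$ a $\mathbb C$-linear derivation of $\mathbb K$. Then $\partial\circ\varphi$ is a $\mathbb K$-linear combination of maps $\varphi\circ\delta|_Z$, where the $\delta$ are derivations of $A$ that preserve $Z$.
- **(R3)** There are finitely many $z_i\in Z$, each a sum of Hermitian squares in $A$, with the following property. Suppose that, in a finite-dimensional irreducible representation of the algebra $A$, the Hermitian elements of $Z$ act as real numbers and the $z_i$ act as non-negative numbers. Then that representation is similar to a $*$-representation.

These conditions express, respectively, bounded dimension, smoothness, and that real points of the center give feasible operators.

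The algebra of $d\times d$ polynomial matrices on a smooth complex affine variety defined over $\mathbb R$ is regular. Take $Z$ to be the scalar polynomials and use no $z_i$. Property (R2) holds because the module of differentials of $Z$ is projective. Tensor products of regular algebras are regular, since derivations of the factors extend and finite-dimensional irreducible representations factorize. Section 6 gives the example that matters for Bell inequalities.

**Theorem 3.6.** *Let the constraints be regular, and let $D\in\mathbb N$. There is a level $k_0$ such that the following holds for all $k\ge k_0$ and all Hermitian $f$ of degree at most $D$ for which $p^\star$ is attained.*

1. *Level $k$ of the spectral hierarchy has value $p^\star$.*
2. *Suppose that only finitely many inequivalent irreducible tuples are optimal. Then every optimal $\sigma$ at level $k$ has a rank loop: its moment matrices of orders $r$ and $r+\max_j\deg h_j\le k$ have equal rank, for some $r\ge D$.*

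## 4. Finite convergence

### 4.1 Limits of feasible points

An ordinary limit of feasible points forgets a gap that tends to zero. We therefore take limits in a larger field.

Fix a non-principal ultrafilter on $\mathbb N$, and let $\mathbf R$ be the corresponding ultrapower of $\mathbb R$. This field is real closed, and $\mathbf C=\mathbf R[i]$ is algebraically closed. By Łoś's theorem, a first-order statement holds in $\mathbf R$ exactly when it holds for almost all indices. A sequence of polynomials of bounded degree defines an element of $\mathbf C\langle x\rangle$.

Take a sequence of functionals satisfying (2.2), at levels that tend to infinity. It defines a $\mathbf C$-linear Hermitian functional $\sigma$ on $A_{\mathbf C}=A\otimes\mathbf C$, with

$$\sigma(1)=1,\qquad\sigma(a^*a)\ge0,\qquad\sigma(a^*g_ia)\ge0.$$

Dividing $A_{\mathbf C}$ by the null vectors of $\sigma(a^*b)$ gives a module $V$. It has a positive definite $\mathbf C$-valued inner product and a cyclic unit vector $\Omega$, and $\sigma(a)=\langle\Omega,a\Omega\rangle$. Definiteness implies that

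$$a=a^*,\quad a^jv=0\quad\Longrightarrow\quad av=0.\tag{4.1}$$

Suppose that $f$ is Hermitian and $P(f)\Omega=0$ for some nonzero $P\in\mathbf C[t]$. By (4.1), $\Omega$ is then a finite orthogonal sum of nonzero eigenvectors $\Omega_l$ of $f$. Their eigenvalues $t_l\in\mathbf R$ are roots of $P$, and

$$\sigma(f)=\sum_l\langle\Omega_l,\Omega_l\rangle\,t_l,\qquad\sum_l\langle\Omega_l,\Omega_l\rangle=1.\tag{4.2}$$

### 4.2 Collapse under finite-rank ncKKT

To prove Theorem 3.2 we need a non-commutative Sard theorem. It uses neither positivity nor a bound on the dimension.

**Lemma 4.1.** *For every $\ell$ there is a nonzero $P\in\mathbb F[t]$ with $P(y(f))\in\mathcal K_\ell$.*

*Proof.* Suppose not. Then some prime ideal of $\mathbb F[y,c]$ contains the generators (3.3) and avoids the multiplicative set $\{P(y(f)):P\ne0\}$. So (3.3) has a solution in a field $\mathbb K\supset\mathbb F$ for which $t=y(f)$ is transcendental over $\mathbb F$. Since the characteristic is zero, $\mathbb K$ has an $\mathbb F$-linear derivation $\partial$ with $\partial t=1$.

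Regard this solution as a linear map $y:\mathbb K\langle x\rangle\to\mathbb K$, and put

$$W=\mathbb K\langle x\rangle\big/\{b: y(ab)=0\ \ \forall a\}.$$

Let $X_r$ be left multiplication by $x_r$ on $W$. Define $\rho[b]=y(b)[1]$, an operator of rank one and trace one. Equation (3.3) says precisely that $\sum_l\alpha_l\rho\beta_l$ is the zero operator on $W$. Thus (3.2) holds on $W$, with multipliers $\Lambda_j$ of finite rank.

Choose a basis of $W$, and apply $\partial$ to the matrix entries of operators. Each column has finitely many nonzero entries, so this defines a derivation of $\operatorname{End}(W)$. With $T=\partial X$, we have $\partial(q(X))=\nabla q(T)$ for every polynomial $q$ over $\mathbb F$.

We claim that, for any operator $K$ and any $\Lambda$ of finite rank,

$$K\Lambda=\Lambda K=0\quad\Longrightarrow\quad\operatorname{tr}(\Lambda\,\partial K)=0.\tag{4.3}$$

Differentiate $K\Lambda=0$ and multiply on the left by $\Lambda$. This gives $\Lambda(\partial K)\Lambda=0$. So the finite-rank operator $\Lambda\,\partial K$ has square zero, and hence trace zero.

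Apply (4.3) to the pair $(f-t,\rho)$ and to the pairs $(q_j,\Lambda_j)$. We obtain

$$\operatorname{tr}(\rho\,\nabla f(T))=1,\qquad\operatorname{tr}(\Lambda_j\nabla q_j(T))=0\quad\forall j.$$

By (3.1) and the last equation of (3.2), the first trace is the sum of the others. This is a contradiction. ∎

*Proof of Theorem 3.2.* The moments and the multiplier coefficients of the given solution form a zero of $\mathcal K_\ell$. Evaluation at this zero is feasible at every level, so $p^k_\ell\le p^\star$. It also shows that $P(p^\star)=0$, where $P$ is the polynomial of Lemma 4.1.

The equation $(f-t)\rho=0$ gives $y(af)\equiv y(a)y(f)$ modulo $\mathcal K_\ell$, for every $a$. Hence $y(f^m)\equiv y(f)^m$, and

$$y\big(P(f)^*P(f)\big)\in\mathcal K_\ell.$$

So all feasible points of sufficiently high level satisfy $\sigma(P(f)^*P(f))=0$.

Suppose that $p^k_\ell<p^\star$ for infinitely many $k$. Section 4.1 then gives a functional with $\sigma(f)<p^\star$ and $P(f)\Omega=0$. By (4.2), $f$ has an eigenvector $v\in V$ with eigenvalue $t_0<p^\star$. Being a root of $P$, the number $t_0$ is an ordinary real number.

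Choose a real $\theta\in(t_0,p^\star)$. By (2.3),

$$0\le\langle v,(f-\theta)v\rangle=(t_0-\theta)\langle v,v\rangle<0,$$

a contradiction. ∎

### 4.3 Constraint qualification

*Proof of Theorem 3.3.* **Case 1.** Take a pure solution, with functional $\sigma$. Since $P_0(p)$ is tangent, (2.4) gives

$$\sigma(\nabla f(p))=\sum_j\sigma\big(\nabla f(E_j(\nabla h_j(p)))\big)\qquad\forall p.$$

Write $\nabla f(E_j(a))=\sum_l\alpha_{jl}\,a\,\beta_{jl}$, with coefficients of degree at most $\ell$, and put

$$\Lambda_j=\sum_l\beta_{jl}\,\rho\,\alpha_{jl},\qquad G_r=D_rf(\rho)-\sum_jD_rh_j(\Lambda_j).$$

By (3.1), $\operatorname{tr}(G_r\,a(X))=0$ for every polynomial $a$. The operator $G_r$ has finite rank. The operators $a(X)$ are weakly dense in $B(\mathcal H)$, because $X$ is irreducible. Hence $G_r=0$. The other equations in (3.2) hold because $|\psi\rangle$ is an eigenvector of $f(X)$ and $h_j(X)=0$.

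**Case 2.** Passing to an irreducible summand, we may take the solution to be pure. The words of length at most $d-1$, applied to $|\psi\rangle$, span $\mathcal H$. So every operator on $\mathcal H$ has the form required of the multipliers.

Let $\mathcal T$ be the real space of Hermitian tuples $T$ with $\nabla h_j(T)=0$ at $X$ for all $j$. Any $T\in\mathcal T$ equals $p(X)$ for some Hermitian $p$. It is then also the value at $X$ of the tangent tuple $P_0(p)$. Lemma 2.1 provides a curve with velocity $T$ along which the equality constraints hold.

Let $\Gamma_i(T)$ be the compression of $\nabla g_i(T)$ to $\ker g_i(X)$. If all the $\Gamma_i(T)$ are positive definite, a Schur complement shows that the curve is feasible for small $s>0$. In that case $\operatorname{tr}(\rho\nabla f(T))\ge0$. By ncMFCQ, $\bar p(X)$ is such a direction.

Conic duality under Slater's condition now gives operators $\Lambda_i\ge0$, supported on $\ker g_i(X)$, such that

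$$T\mapsto\operatorname{tr}(\rho\nabla f(T))-\sum_i\operatorname{tr}(\Lambda_i\nabla g_i(T))$$

vanishes on $\mathcal T$. This functional therefore equals $\sum_j\operatorname{tr}(\Lambda'_j\nabla h_j(T))$ for some operators $\Lambda'_j$. By (3.1), the $\Lambda_i$ and $\Lambda'_j$ satisfy (3.2). ∎

### 4.4 Uniform collapse under spectral ncKKT

For Theorem 3.6 the objective must be allowed to vary with the level. In the next two lemmas the constraints are regular, $f\in A_{\mathbf C}$ is Hermitian, and $\sigma,V,\Omega$ are as in Section 4.1. Derivations of $A$ are extended $\mathbf C$-linearly, and $Z_{\mathbf C}=Z\otimes\mathbf C$.

**Lemma 4.2.** *If $\sigma$ satisfies (3.4), then $P(f)\Omega=0$ for some nonzero $P\in\mathbf C[t]$.*

*Proof.* **Step 1: the objective value as a central variable.** Applied to inner derivations, (3.4) gives $\sigma(fa)=\sigma(af)$. Consequently,

$$\langle a'\Omega,af\Omega\rangle=\langle a'f\Omega,a\Omega\rangle\qquad\forall a,a'.$$

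So the map $t:a\Omega\mapsto af\Omega$ is well defined and symmetric, and it commutes with $A_{\mathbf C}$. Thus $V$ is a $*$-module over $\mathcal A=A_{\mathbf C}[t]$, and the Hermitian element $\tilde f=f-t$ annihilates $\Omega$.

The algebra $\mathcal A$ is a finite module over the Noetherian central subring $B=Z_{\mathbf C}[t]$. If $\delta$ is a derivation of $A$ and $z\in Z$, then $z\delta$ is a derivation too. Therefore

$$0=\sigma\big(z\delta(f^{m+1})\big)=(m+1)\,\sigma\big(z\delta(f)f^m\big).$$

In other words,

$$\langle\Omega,b\,\delta(f)\Omega\rangle=0\qquad\forall b\in B.\tag{4.4}$$

Let $J=\{b\in B:b\Omega=0\}$, which is also the annihilator of $V$ in $B$. Applying (4.1) to $b^*b$ shows that $J$ is a radical ideal. It is therefore the intersection of its finitely many minimal primes.

Fix one of these primes, $\mathfrak p$, and let $\varphi$ be the map from $B$ to the fraction field $\mathbb K$ of $B/\mathfrak p$. It suffices to prove that $\varphi(t)\in\mathbf C$. The product of the factors $t-\varphi(t)$, over all the minimal primes, then lies in $J$. Suppose instead that $\varphi(t)\notin\mathbf C$.

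**Step 2: a derivation that moves $t$.** The element $\varphi(t)$ is transcendental over $\mathbf C$. So $\mathbb K$ has a $\mathbf C$-linear derivation $\partial$ with $\partial\varphi(t)=1$. Apply (R2) and clear denominators. We obtain $b_0\in B\setminus\mathfrak p$, elements $b_l\in B$, and derivations $\delta_l$ of $A$ preserving $Z$, such that the derivation

$$\Delta=b_0\frac{d}{dt}+\sum_{l\ge1}b_l\delta_l$$

of $\mathcal A$ satisfies $\varphi\circ\Delta=\varphi(b_0)\,\partial\circ\varphi$ on $Z$. The same identity holds on $t$, and hence on all of $B$. In particular, $\Delta\mathfrak p\subset\mathfrak p$.

**Step 3: an invariant ideal.** Consider the two-sided ideal

$$\mathcal N=\{a\in\mathcal A: baV=0\text{ for some }b\in B\setminus\mathfrak p\}.$$

It contains $\mathfrak p$, because some element outside $\mathfrak p$ lies in all the other minimal primes of $J$. Since $\mathcal N$ is a finite $B$-module, a single $b'\notin\mathfrak p$ works for all its elements. So $\mathcal N$ is exactly the annihilator of the submodule $b'V$.

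We show that $\Delta\mathcal N\subset\mathcal N$, by the classical argument that derivations preserve radicals. The derivation $\Delta$ descends to the finite-dimensional $\mathbb K$-algebra $\mathcal A\otimes_B\mathbb K$. An element of $\mathcal A$ lies in $\mathcal N$ if and only if its image lies in the ideal $\overline{\mathcal N}=\mathbb K\mathcal N$. For some $m$ we have $\overline{\mathcal N}^m=\overline{\mathcal N}^{2m}$, and an ideal that equals its square is preserved by every derivation.

Thus $\Delta^m(a_1\cdots a_m)\in\mathcal N$ for all $a_1,\dots,a_m\in\mathcal N$. By Leibniz's rule,

$$\Delta^m(a_1\cdots a_m)\equiv m!\,\Delta a_1\cdots\Delta a_m\pmod{\mathcal N}.$$

So the $m$-th power of the ideal $\mathcal N+\Delta\mathcal N$ lies in $\mathcal N$. For $a$ in this ideal, $(a^*a)^m$ annihilates $b'V$. By (4.1) and definiteness, so does $a$.

**Step 4: the Hellmann–Feynman identity.** The image of $\tilde f$ in $\mathcal A\otimes_B\mathbb K$ is algebraic over $\mathbb K$. Hence $\tilde f^jQ(\tilde f)\in\mathcal N$ for some $j\ge0$ and some polynomial $Q$ over $B$ with $Q(0)\notin\mathfrak p$. By (4.1), $\tilde fQ(\tilde f)\in\mathcal N$. Step 3 gives

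$$\Delta(\tilde f)\,Q(\tilde f)+\tilde f\,\Delta\big(Q(\tilde f)\big)\in\mathcal N.$$

Put $b=b_0Q(0)b'$, which is not in $\mathfrak p$. Apply the displayed element to $b'\Omega$, and take the inner product with $b\Omega$. Since $\tilde f\Omega=0$, we find

$$\langle b\Omega,\Delta(\tilde f)\,Q(0)b'\Omega\rangle=0.$$

Now $\Delta(\tilde f)=-b_0+\sum_lb_l\delta_l(f)$. By (4.4), the last equation reduces to $\langle b\Omega,b\Omega\rangle=0$. Then $b\in J\subset\mathfrak p$, a contradiction. ∎

It remains to show that every eigenvalue of $f$ on $V$ is realized by matrices. Let $\nu$ be the number of generators of the $Z$-module $A$.

**Lemma 4.3.** *Let $v\in V$ satisfy $fv=t_0v$, with $t_0\in\mathbf R$. Consider the $*$-representations $\pi:A_{\mathbf C}\to M_d(\mathbf C)$, $d\le\nu$, in which $Z_{\mathbf C}$ acts by scalars and $t_0$ is an eigenvalue of $\pi(f)$. Let $\Phi$ be the set of characters of $Z_{\mathbf C}$ that they define. Then every Hermitian $z\in Z_{\mathbf C}$ that vanishes on $\Phi$ annihilates $v$. In particular, $\Phi\neq\emptyset$ if $v\ne0$.*

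*Proof.* Let $U=A_{\mathbf C}/A_{\mathbf C}(f-t_0)$, a finite $Z_{\mathbf C}$-module. Let $a_1,\dots,a_s$ generate its annihilator in $Z_{\mathbf C}$, and put $a=\sum_la_l^*a_l$. Each $a_l$ lies in $A_{\mathbf C}(f-t_0)$, so $av=0$.

Let $\varphi$ be a $*$-character of $Z_{\mathbf C}$ with $\varphi(a)=0$ and $\varphi(z_i)\ge0$ for all $i$. Then $\varphi$ vanishes on the annihilator of $U$. By Nakayama's lemma, $U/(\ker\varphi)U$ is nonzero, and its dimension is at most $\nu$. In a simple quotient of this module, the class of $1$ is an eigenvector of $f$ with eigenvalue $t_0$. In each fixed dimension, (R3) is a first-order statement, so it also holds over $\mathbf R$. Hence $\varphi\in\Phi$.

Thus $z$ vanishes at every real point at which $a=0$ and all $z_i\ge0$. The Positivstellensatz over $\mathbf R$ [16, Corollary 4.4.3] gives an identity

$$z^{2j}+S=z'a,$$

where $z'\in Z_{\mathbf C}$, and $S$ is a sum of products of the $z_i$, each multiplied by the square of a Hermitian element of $Z_{\mathbf C}$. Since the $z_i$ are central sums of Hermitian squares, $S$ is a sum of Hermitian squares in $A_{\mathbf C}$. Taking the expectation in $v$ gives $z^jv=0$, and so $zv=0$. For the last claim, take $z=1$. ∎

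*Proof of Theorem 3.6.* **Part 1.** Solutions are feasible, so no level exceeds $p^\star$. Suppose that no $k_0$ works. Then, at levels $k$ tending to infinity, there are objectives $f_k$ of degree at most $D$ and feasible functionals $\sigma^k$ with $\sigma^k(f_k)<p^\star(f_k)$.

Pass to the limits $f$, $\sigma$ and $p^\star\in\mathbf R$, so that $\sigma(f)<p^\star$. For fixed $\delta$ and $m$, equation (3.4) is imposed at all high levels, so $\sigma$ satisfies it. By Lemma 4.2 and (4.2), $\sigma(f)$ is a convex combination of eigenvalues $t_l$ of $f$ on $V$.

By Lemma 4.3, each $t_l$ is an eigenvalue of $f$ at a feasible tuple of Hermitian matrices over $\mathbf C$. Łoś's theorem turns this tuple into feasible complex matrices for almost all $k$. Hence $t_l\ge p^\star$ for every $l$, a contradiction.

**Part 2.** Suppose that there are optimal functionals $\sigma^k$ without a rank loop, at levels tending to infinity, and take the same limit. Now $\sigma(f)=p^\star$ and all $t_l\ge p^\star$. So $f\Omega=p^\star\Omega$.

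Apply Lemma 4.3 with $v=\Omega$. For each $k$, the analog of $\Phi$ for $f_k$ and $p^\star(f_k)$ is finite by assumption. These sets are fibers of one semialgebraic family, so their sizes are bounded. Therefore $\Phi$ is finite.

By the lemma, each Hermitian generator of $Z$ satisfies a nonzero polynomial equation on $V$. By (R1), $V$ is finite dimensional. The ranks of the moment matrices of $\sigma$ therefore stabilize, and almost all $\sigma^k$ have a rank loop. This is a contradiction. ∎

## 5. Insufficiency of the known conditions

Let $Y=\mathbb C[u_1,\dots,u_4]/(\sum_iu_i^2-1)$, and let $A=M_6(Y)$ be the algebra of polynomial matrices on the three-sphere. This algebra is regular, and every presentation of it is Archimedean. Appendix A gives a presentation with linearly independent gradients.

We use Robinson's form

$$R=\sum_{i\le3}u_i^6-\sum_{i,j\le3,\ i\ne j}u_i^4u_j^2+3u_1^2u_2^2u_3^2.$$

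It is non-negative. Its real zeros are the ten lines through $(1,\pm1,\pm1)$, $(1,\pm1,0)$, $(1,0,\pm1)$ and $(0,1,\pm1)$, and no nonzero cubic form vanishes on all of them [17].

Put $\mu=u_1u_2u_3$, and define

$$f=\operatorname{diag}(F_1,\dots,F_6)=\operatorname{diag}\big(2+u_1,\ 2+u_2,\ 2+u_3,\ 2-\mu,\ 2+\mu^2,\ R+(1+u_4)^4\big).$$

The optimal value is $p^\star=0$. It is attained by the last entry at the south pole $u_4=-1$.

**Theorem 5.1.** *For every finite presentation of $A$ and every level $k$, the relaxation (2.2) with state optimality and normed ncKKT has a strictly negative value.*

The last entry of $f$ rules out an exact certificate. The first five make the cone of certificates closed, which rules out arbitrarily accurate certificates of bounded degree.

A *vector field* will mean a derivation of the real algebra $Y_{\mathbb R}$. Taylor expansion at either pole embeds $Y_{\mathbb R}$ in $\mathbb R[[u_1,u_2,u_3]]$. We consider expressions

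$$Q_j=s_{jj}+\sum_{i\ne j}s_{ij}(F_i-F_j),\qquad j=1,\dots,6,\tag{5.1}$$

where the $s_{ij}$ are sums of squares in $Y_{\mathbb R}$. To prove the theorem, we need two lemmas.

**Lemma 5.2.** *There is no identity $F_6=Q_6+\xi F_6$ with $\xi$ a vector field.*

*Proof.* Expand at the south pole. Each $F_i-F_6$ with $i\le5$ has a positive constant term, so it is a square. The identity would thus make $S=F_6-\xi F_6$ a sum of squares of power series.

With $|u|^2=u_1^2+u_2^2+u_3^2$, we have

$$F_6=R+|u|^8/16+O(|u|^{10}).$$

Write $\xi=\sum_d\xi_d$, where the coefficients of $\xi_d$ are forms of degree $d$. We examine $S$ degree by degree.

Its part of degree five, $-\xi_0R$, must vanish. The zero set of $R$ is not invariant under any nonzero translation, so $\xi_0=0$.

Its part of degree six, $R-\xi_1R$, is a sum of squares of cubic forms. It vanishes on the ten lines, because $R$ and its gradient do. Hence it is zero. Let $\mathcal E=\sum_{i\le3}u_i\partial_i$. The linear flow of $\xi_1-\mathcal E/6$ preserves $R$, so it preserves each of the ten lines. It is therefore a dilation, and a dilation that preserves $R$ is trivial. Thus $\xi_1=\mathcal E/6$.

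It follows that the part of degree eight of $S$ is a sum of squares. But this part equals $-|u|^8/48-\xi_3R$, which is negative at $(1,1,1)$. ∎

**Lemma 5.3.** *If $Q_j+\xi F_j=0$ for $j=1,\dots,6$, then $\xi=0$ and all $s_{ij}=0$.*

*Proof.* Expand at the north pole, and allow monomial denominators. Give $u_1,u_2,u_3$ the weights $1,\sqrt2,\sqrt3$. Every nonzero series then has a unique term of least weight. Define the *type* of the series as that term, modulo positive constants and squares of monomials.

Types are multiplicative, and a nonzero sum of squares has type $1$. If several nonzero series have types in a set that contains no two opposite elements, their leading terms cannot cancel. Their sum is then nonzero and has a type in the same set.

At the north pole, $F_6-F_j=14>0$ for $j\le5$. The nonzero summands of $Q_j$ therefore have types in the following sets:

$$T_1=\{1,-u_1\},\qquad T_2=\{1,u_1,-u_2\},\qquad T_3=\{1,u_1,u_2,-u_3\},$$
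$$T_4=\{1,u_1,u_2,u_3,\mu\},\qquad T_5=\{1,u_1,u_2,u_3,-\mu\}.$$

So, for each $j\le5$, either all the $s_{ij}$ vanish, or $Q_j$ is nonzero and has a type in $T_j$.

Suppose that $\xi\neq0$. Then the series $Q_i=-\xi u_i$, $i\le3$, are not all zero. Put

$$a=\frac{Q_1}{u_1}+\frac{Q_2}{u_2}+\frac{Q_3}{u_3}=-\frac{\xi\mu}{\mu}.$$

The nonzero summands have types in

$$\{-1,\ u_1,\ u_2,\ u_3,\ u_1u_2,\ u_1u_3,\ u_2u_3\}.$$

Hence $a$ is nonzero and has one of these types. Since $Q_5=2\mu^2a$, the type of $a$ also lies in $T_5$. So it is one of $u_1,u_2,u_3$. But then $Q_4=-\mu a$ has type $-u_iu_j$ with $i\neq j$, which is not in $T_4$.

Thus $\xi=0$ and all $Q_j=0$. This forces $s_{ij}=0$ for $j\le5$. For $j=6$, expand at the south pole, where every summand of $Q_6$ is a sum of squares. ∎

*Proof of Theorem 5.1.* Fix $k$, and let $A_k$ be the image of $\mathbb C\langle x\rangle_k$ in $A$. Choose a finite-dimensional space $W\subset Y_{\mathbb R}$ that contains the real and imaginary parts of all entries of elements of $A_k$.

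Every derivation $\delta$ of $M_6(Y)$ is the sum of an inner derivation and a complex vector field acting entrywise. Choose a finite-dimensional space $\Xi$ of vector fields whose complex span contains the fields of all $\delta$ with $\delta(x_r)\in A_{2k}$ for every $r$.

Let $\mathcal C\subset Y_{\mathbb R}^6$ be the cone of tuples $(Q_j+\xi F_j)_j$, where $\xi\in\Xi$ and the $s_{ij}$ are sums of squares from $W$. It is a linear image of the closed cone formed by $\Xi$ and the Gram matrices of the $s_{ij}$. By Lemma 5.3, the kernel of this linear map meets that cone only at zero. So $\mathcal C$ is closed. By Lemma 5.2, it does not contain $(F_j)_j$.

Separation gives functionals $\sigma_j$ on $Y_{\mathbb R}$ such that $\bigoplus_j\sigma_j$ is non-negative on $\mathcal C$ and negative at $(F_j)_j$. Extend them complex-linearly, and put

$$\sigma(a)=\sum_j\sigma_j(a_{jj}).$$

Then $\sigma(f)<0$. Also $\sigma([f,a])=0$ for all $a$, because $[f,a]$ has zero diagonal. For $a\in A_k$,

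$$\sigma(a^*a)=\sum_{i,j}\sigma_j(|a_{ij}|^2)\ge0,$$
$$\sigma\big(a^*fa-\tfrac12\{f,a^*a\}\big)=\sum_{i,j}\sigma_j\big(|a_{ij}|^2(F_i-F_j)\big)\ge0.$$

Since $\Xi$ is a vector space, $\sigma(\nabla f(p))=0$ for every tangent $p$ of degree at most $2k$.

The optimal state satisfies the same homogeneous conditions and has value zero. Adding it to $\sigma$ and rescaling, we can arrange that $\sigma(1)=1$ and $\sigma(f)<0$.

It remains to construct the multipliers. On tuples of degree at most $2k$, the functional $p\mapsto\sigma(\nabla f(p))$ vanishes whenever all $\nabla h_j(p)$ are zero in $A$. So (2.6) holds there for some functionals $\lambda_j$ on $A$, which we may replace by their Hermitian parts. Let $\tau$ be the integral of the trace over the sphere, so that $\tau(a^*a)>0$ for $a\neq0$. For large $K$, the decomposition

$$\lambda_j=(\lambda_j+K\tau)-K\tau$$

satisfies normed ncKKT at level $k$. ∎

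With the presentation of Appendix A, Theorems 3.2 and 3.6 both apply to this problem. Either new family of conditions therefore removes the gap.

## 6. Applications

### 6.1 Bell inequalities with two binary measurements per party

Let party $i\in\{1,\dots,N\}$ have observables $A^i_0,A^i_1$ that square to one and commute with those of the other parties. Put $c_i=\frac12\{A^i_0,A^i_1\}$. Define $\delta_i$ by

$$\delta_i(A_1^i)=A^i_0-c_iA^i_1,$$

and let it vanish on all the other observables.

**Corollary 6.1.** *For every $N$ there is a level $k(N)$ with the following property. For every Bell operator $f$, the NPA relaxation of level $k(N)$ is exact once we add the linear equations*

$$\sigma([f,a])=0,\qquad\sigma\big(c_1^{m_1}\cdots c_N^{m_N}\,\delta_i(f)\,f^m\big)=0\tag{6.1}$$

*for all words $a$, parties $i$ and exponents $m,m_1,\dots,m_N\ge0$ allowed by the degree.*

*Proof.* Tensor products preserve regularity, so we check it for one party and drop the index. The element $c$ is central. The elements $1,A_0,A_1,A_0A_1$ span the algebra over $Z=\mathbb C[c]$, which gives (R1).

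Since $\{A_1,A_0-cA_1\}=0$, the map $\delta$ is a derivation. It satisfies $\delta(c)=1-c^2$. If $\varphi(1-c^2)\ne0$, then $\partial\circ\varphi$ is a multiple of $\varphi\circ\delta|_Z$. Otherwise $\varphi(c)=\pm1$, and $\partial\circ\varphi=0$. This gives (R2).

For (R3), take $z_1=1-c^2=(A_1-cA_0)^2$. An irreducible representation is either one dimensional, or has a basis in which $A_0$ is the swap and $A_0A_1=\operatorname{diag}(\zeta,\zeta^{-1})$. In the second case $c=(\zeta+\zeta^{-1})/2$. So $c\in[-1,1]$ forces $|\zeta|=1$, and both observables are then Hermitian.

Theorem 3.6 now applies. Its proof uses only the equations (6.1). ∎

The Bell constraints of [1, Section 6.2] include the first equation of (6.1). They include the second when $m=0$ and only $m_i$ is nonzero. The new equations make each party's measurement stationary conditionally on the other parties' angles and on the Bell value.

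For $N=2$, every level of the plain hierarchy fails on some doubly tilted CHSH inequality [7, Theorem 1]. By Corollary 6.1, optimality conditions close this gap at a single level.

### 6.2 General Bell scenarios

We now allow any finite numbers of settings and outcomes. The variables are the measurement projectors, and those of different parties commute.

**Corollary 6.2.** *If the quantum value of a Bell operator is attained in total dimension $d<\infty$, then $p^k_{d-1}=p^\star$ for all large $k$. If $N-1$ parties have two binary measurements, and the last has any number of measurements with $o$ outcomes, this holds for every Bell operator with $d=o\,4^{N-1}$.*

*Proof.* Take a pure solution of dimension at most $d$. Then $\mathcal H=\bigotimes_i\mathcal H_i$, and party $i$ generates $\operatorname{End}(\mathcal H_i)$. As in Case 2 of Theorem 3.3, multipliers of order $d-1$ exist once we show that $\psi(\delta(f))=0$ for every derivation $\delta:A\to\operatorname{End}(\mathcal H)$.

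Write the normalized partial trace over parties $2,\dots,N$ as $K\mapsto\sum_lu_lKv_l$. Here $u_l,v_l$ are polynomials in the projectors of those parties, and $\sum_lu_lv_l$ acts as the identity. For $a$ in the algebra of party $1$, we have $[v_l,\delta(a)]=[a,\delta(v_l)]$. Therefore

$$\delta(a)-\sum_lu_l\delta(a)v_l=\Big[a,\sum_lu_l\delta(v_l)\Big].$$

After subtracting an inner derivation, $\delta$ thus maps the algebra of party $1$ into $\operatorname{End}(\mathcal H_1)$. It then maps the other algebras into the commutant of $\operatorname{End}(\mathcal H_1)$. By induction, $\delta$ is the sum of an inner derivation and local derivations.

The inner part contributes zero, because $|\psi\rangle$ is an eigenvector of $f(X)$. On the projectors of a single measurement, a local derivation is the commutator with a local operator. Its contribution vanishes too, because the solution is optimal under local unitary rotations of that measurement. Theorem 3.2 now gives the first claim.

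For the second claim, take any pure solution. The central elements $c_i$ are scalars, so $\mathcal H=\mathcal H_0\otimes\mathcal H_N$ with $\dim\mathcal H_0\le2^{N-1}$. The state has Schmidt rank at most $2^{N-1}$ across this cut. Compress the last party's measurements to its Schmidt support, and dilate them with an ancilla of dimension $o$. This gives a solution of dimension at most $o\,4^{N-1}$. ∎

If no bound on the dimension is known, $p^k_{d-1}$ need not be a lower bound on $p^\star$. The same proof shows that it is a lower bound for projective strategies of dimension at most $d$.

### 6.3 Limits of collapse

Neither collapse theorem extends to arbitrary constraints.

It is RE-hard to decide whether the commuting-operator value of a nonlocal game exceeds $1/2$ [6, Theorem 1.2]. As in [6], it follows that no algorithmically generated sequence of valid rational SDP relaxations collapses for every game. Otherwise one could enumerate the games of value at most $1/2$.

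For two parties with four binary measurements each, the quantum set is not semialgebraic [18, Theorem 1]. Neither, then, is its support function. So no fixed SDP whose data depend semialgebraically on the Bell coefficients is exact for all inequalities in that scenario.

Finally, Lemma 4.2 does not extend to unbounded dimension, even under linearly independent gradients. For each $j\ge3$ there are four finite-dimensional projectors whose sum $f$ equals the scalar $2-2/j$ [19]. Derivations send projectors to traceless operators, so the normalized trace satisfies (3.4). Spectral ncKKT thus allows infinitely many critical values for this $f$, whereas finite-rank ncKKT of any fixed order allows finitely many.

## 7. Conclusion

The collapse of moment hierarchies under the KKT conditions does extend to non-commutative optimization, but it requires first-order conditions beyond those of [1]. Imposing the KKT equations as operator identities gives collapse whenever polynomial multipliers of finite rank exist. For regular constraints, imposing them for all powers of the objective gives collapse at a level independent of the objective's coefficients.

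Our proofs give no explicit bound on the level. It would be useful to know the smallest possible $k(2)$ in Corollary 6.1, and how $k(N)$ grows. Our counterexample is not a Bell operator, so it also remains open whether the smaller set of constraints used in [1] suffices for two binary measurements per party.

## Appendix A. A presentation with linearly independent gradients

Take ten Hermitian variables $b$, $v_2,\dots,v_6$ and $w_1,\dots,w_4$. For $j=1,\dots,6$, let $e_j=e_j(b)$ be a real polynomial that equals one at $j$, vanishes at the other points of $\{1,\dots,6\}$, and has zero derivative at all six points. Put

$$\tilde v_j=e_1v_je_j+e_jv_je_1,\qquad\tilde w_r=e_1w_re_1.$$

The constraint polynomials are

$$\prod_{j=1}^6(b-j),\quad v_j-\tilde v_j,\quad\tilde v_j^2-e_1-e_j,\quad w_r-\tilde w_r,\quad\sum_r\tilde w_r^2-e_1,\quad i[\tilde w_r,\tilde w_s].$$

The $e_j$ and the $e_1v_je_j$ generate a system of matrix units. The $\tilde w_r$ generate a copy of $Y$ in the first corner. So the quotient algebra is $A=M_6(Y)$.

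Every tuple $p\in A^{10}$ is the sum of an inner variation and a tuple whose $b$-component is diagonal. Inner variations are annihilated by all the gradients of the constraints. A diagonal variation of $b$ does not move the $e_j$ to first order. On tuples of the second kind, the gradients, in the order listed, record exactly the following data:

1. the diagonal entries of $p_b$;
2. the entries of $p_{v_j}$ outside the positions $(1,j)$ and $(j,1)$;
3. the sum $(p_{v_j})_{1j}+(p_{v_j})_{j1}$;
4. the entries of $p_{w_r}$ outside the position $(1,1)$;
5. the sum $\sum_ru_r(p_{w_r})_{11}$;
6. nothing, since the first corner is commutative.

Different constraints involve disjoint sets of coordinates. Each of these maps has a $Y$-linear generalized inverse supported on its own coordinates; for the fifth, use $\sum_ru_r^2=1$. This gives $Y$-linear maps $E_j$ that satisfy (2.7).

Every $Y$-linear map on $M_6(Y)$ is elementary. Averaging $E_j$ with $a\mapsto E_j(a^*)^*$ makes it $*$-preserving and keeps (2.7). The gradients are therefore linearly independent.
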